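# Quantized Consensus with Random Link Failures: The Optimal Mean-Squared Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best exponential rate at which any algorithm can reduce the mean-squared error (m.s.e.) of average consensus with quantized data and random link failures. The network is fixed, the sensors are labeled, and the data are bounded. A live link carries one of $Q$ symbols in each direction per iteration. Failures affect both directions, are i.i.d. in time, and may be arbitrarily correlated across links. The optimal factor per iteration is the maximum of $\mathbb E[Q^{-2Z_P/(|P|-1)}]$ over partitions $P$ of the sensors into two or more parts, where $Z_P$ counts the live links between parts. A similar formula holds for every moment of the error. The lower bound applies even to algorithms that know all failures in advance. A single deterministic algorithm, which does not know the failure law, attains every exponent. Its constants may be exponential in the network size. We extend the result to finite-state Markov failures and to data of unknown range, and show that sufficiently rare symbol flips change the exponent arbitrarily little. We also obtain the threshold for tracking the average of unstable scalar processes with bounded disturbances.

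**Keywords:** Consensus, quantized, random link failures, error exponent, sample path behavior, data-rate theorem

## I. Introduction

This paper asks how fast a sensor network can compute an average when its links carry finitely many symbols and fail at random. We begin with what is known.

**Literature review.** Kar and Moura [1] study this problem with failures that are independent in time and arbitrarily correlated in space. Their dithered algorithm converges to a random variable, whose m.s.e. can be reduced at the expense of speed. They point out that flipped bits would be harder to handle.

The tradeoff in [1] belongs to that algorithm. On a fixed network, encoders with memory reach the exact average exponentially fast [2], and coding schemes have been developed for consensus over erasure links [3], [4]. These works give achievable rates and leave the optimal m.s.e. exponent undetermined.

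*Review of literature on fundamental limits.* For unquantized linear consensus, Bajović et al. [5] find the exact rate of convergence in probability. Cut-set lower bounds for distributed computation appear in [6], [7].

For computing a sum at all nodes of a *reliable* network, Zhou and Sun [8] compare the cut-set bound with packings of spanning trees. References [9], [10] describe the optimum, in their respective models, through tree packings and partitions. We do not claim the failure-free case of our formula as new.

For a *single* link that delivers a random number $R$ of bits, the mean-square data-rate theorem involves $\mathbb E[2^{-2R}]$, see [11]. The formula below is its counterpart for consensus on a network.

**Contributions of this paper.** We find the optimal exponent of the m.s.e., and of every other moment, over all algorithms in the link model of [1] (Theorem 9).

This exponent cannot be obtained by applying a result on reliable networks to the mean graph, because rare failure patterns dominate the m.s.e. Take a complete graph whose links are live independently with probability $p<1$. An algorithm that ties each digit to a fixed spanning tree loses the leading digit if one link of that tree stays down. Its exponent is therefore at most $-\ln(1-p)$, while the optimal exponent grows linearly with the number of sensors. An optimal algorithm has to use the surviving links fully under every atypical pattern, although each sensor observes only its own links.

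Our main step is a sample path bound that achieves this (Theorem 7). For *every* link sequence, the number of correct digits is, up to a sublinear loss, at least what would result from choosing the best tree packing in hindsight in each time window. The construction combines backpressure routing [12], analyzed for arbitrary link sequences in the manner of [13], [14], with Reed–Solomon codes [15]. The matching lower bound uses Shearer's inequality [16] and the rectangle property of communication protocols.

The results are asymptotic in time for a fixed network. The algorithm keeps queues for every spanning tree, so it establishes the limit without being efficient on large networks.

**Organization of the paper.** Section II states the problem, and Section III proves the lower bound. Section IV presents the algorithm, the main theorem, and its generalizations. Section V treats topology and correlation, and Section VI concludes. The longer proofs are in the appendices.

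## II. Consensus with Quantized Data and Random Links: Problem Statement

### A. Preliminaries: Notation and Tree Packing

The sensors are $V=\{1,\dots,N\}$, with $N\ge2$. The set $\mathcal M$ of realizable links has $M$ elements. The graph $(V,\mathcal M)$ is connected and known to the sensors, and $\mathcal T$ is its set of spanning trees.

A *partition* $P$ of $V$ always has at least two parts, and $\partial P$ is the set of links joining different parts. The *strength* of a vector $\mathbf c\ge0$ indexed by $\mathcal M$ is

$$\sigma(\mathbf c)=\min_P\frac{1}{|P|-1}\sum_{e\in\partial P}c_e .$$

Tutte and Nash-Williams [17], [18] proved that a multigraph has $k$ edge-disjoint spanning trees if and only if every partition $P$ is crossed by at least $k(|P|-1)$ edges. Applied to the multiplicities $(N-1)!\,\mathbf c$, their theorem gives the following.

**Lemma 1.** For every integer vector $\mathbf c\ge0$ there are weights $\lambda_T\ge0$, $T\in\mathcal T$, with $\sum_T\lambda_T=\sigma(\mathbf c)$ and $\sum_{T\ni e}\lambda_T\le c_e$ for all $e$.

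### B. Link Failures and Algorithms

Sensor $n$ holds $x_n(0)\in[0,1)$; any known bounded range can be rescaled to this one. All sensors wish to compute $r=\frac1N\sum_n x_n(0)$.

**Random link failures.** The set of live links at iteration $i\ge0$ is $E(i)\subset\mathcal M$. Unless stated otherwise, these sets are i.i.d. and independent of the data. Their common law is arbitrary. For an interval $I$ of iterations, $\mathbf c(I)$ records how often each link is live in $I$. Note that $\sigma(\mathbf c(I))\le M|I|$.

**Algorithms.** At each iteration, each sensor chooses one of $Q\ge2$ symbols for each of its links. A live link delivers both symbols. A failed link delivers neither, and both endpoints notice this.

The symbols that sensor $n$ sends, and its state $x_n(i)$ after $i$ iterations, are arbitrary measurable functions of its datum, its past observations, and a common random seed. The seed is independent of the data and links, and can represent dither. An algorithm is *clairvoyant* if the sensors are also given the whole link sequence in advance.

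We measure accuracy by

$$\mathrm{err}(i)=\max_n|x_n(i)-r| .$$

Since $\mathrm{err}(i)^2\le\|\mathbf x(i)-r\mathbf 1\|^2\le N\,\mathrm{err}(i)^2$, the choice of norm does not affect exponents.

**Definition 2 (Convergence factor).** For $s>0$, let

$$\rho_s=\max_P\ \mathbb E\left[Q^{-s|E(0)\cap\partial P|/(|P|-1)}\right].\tag{1}$$

We have $\rho_s<1$ exactly when the mean graph is connected, which is the condition $\lambda_2(\overline L)>0$ of [1]. Unless indicated otherwise, constants depend only on the graph, $Q$, and $s$.

## III. Arbitrary Algorithms: Lower Bound on the Error

The bound rests on a fact about integer sums, proved in Appendix I.

**Lemma 3.** Let $k\ge2$ parties hold $X_1,\dots,X_k\in\{0,\dots,K-1\}$. They run a deterministic protocol with a fixed schedule of $2m$ symbols, each $Q$-ary and sent from one party to one other. If all parties output $\sum_aX_a$ on at least half of the inputs, then $K\le16\,Q^{m/(k-1)}$.

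**Theorem 4 (Lower bound for each link sequence).** Fix an algorithm, possibly clairvoyant, together with its seed and the link sequence. If $\mathbf x(0)$ is uniform on $[0,1)^N$, then for every $i\geq 1$,

$$\mathbb P\left[\mathrm{err}(i)\ge\frac{Q^{-\sigma(\mathbf c([0,i)))}}{34N}\right]\ge\frac12 .$$

*Proof.* Let $P$ attain $\sigma=\sigma(\mathbf c([0,i)))$, and put $k=|P|$ and $m=(k-1)\sigma$. Exactly $2m$ symbols pass between different parts before iteration $i$. Put $K=\lfloor16Q^{\sigma}\rfloor+1\le17Q^\sigma$.

Choose one sensor in each part $a$. Write its datum as $(X_a+U_a)/K$, with $X_a$ an integer and $U_a\in[0,1)$. Condition on all $U_a$ and on the data of the other sensors. The $X_a$ remain independent and uniform, and each part acts as one party with input $X_a$.

Now $NKr$ equals $\sum_aX_a$ plus a fixed constant. Whenever $\mathrm{err}(i)<1/(2NK)$, every party therefore obtains the sum by rounding. By Lemma 3, this happens on fewer than half of the inputs. Averaging over the conditioning gives the result. ∎

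## IV. Quantized Consensus on Trees: The Optimal Exponent

We call the algorithm QCT, for quantized consensus on trees. It runs in *epochs*, each of which sums the next digits of the data.

### A. QCT Algorithm: Statement

An epoch has an integer parameter $A\ge1$, a frame length $\ell$, a prime $\pi$, and a dimension $v$. Put

$$J=2(N-1)|\mathcal T|,\qquad H=JA^3,\qquad H'=H+JA^2,$$

and require $\pi\ge H'$. Sensor 1, the *root*, holds an integer *pointer* $\kappa$, which is fixed during the epoch. Each sensor $n$ has vectors $y_n(0),y_n(1),\ldots\in\mathbb F_\pi^v$, which it can compute once it is told $\kappa$. The epoch delivers an initial segment of the sums $\sum_ny_n(a)$ to all sensors.

**Rounds and frames.** The epoch consists of $A^3$ *rounds* of $A\ell$ iterations. Within a round, the live iterations of each link are grouped into *frames* of $\ell$ symbols. An incomplete last frame is discarded. The first frame in each direction is a header, and each later frame holds one packet or is blank. We take $\ell$ large enough for this.

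A link that is live $c_e$ times in a round can thus carry

$$\mu_e=(\lfloor c_e/\ell\rfloor-1)^+\le A$$

packets in each direction. Both endpoints know $\mu_e$ when the round ends.

**Tours and queues.** For each $T\in\mathcal T$, fix a depth-first tour $n^T_0,\dots,n^T_{2N-2}$ that starts and ends at the root. It crosses each link of $T$ once in each direction.

For $0\le h<2N-2$, sensor $n^T_h$ keeps a queue $(T,h)$ of packets waiting for the next step of this tour. There are $J$ queues, and all are emptied at the start of an epoch. Let $Z_{T,h}$ be the length of $(T,h)$ after step 1 below, and put $Z_{T,2N-2}=0$.

> **Algorithm 1: One round of QCT**
>
> 1. The root creates packets until every queue $(T,0)$ has length $A^2$.
> 2. Each sensor sends its queue lengths in its headers.
> 3. After receiving the header of a neighbor $l$, sensor $n$ considers the pairs $(T,h)$ with $(n^T_h,n^T_{h+1})=(n,l)$. It selects one that maximizes $Z_{T,h}-Z_{T,h+1}$.
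> 4. If this difference is at least $A$, it sends packets from $(T,h)$ to $l$ for the rest of the round. Otherwise it sends blanks.
> 5. When the round ends, each fully transmitted packet joins $(T,h+1)$, or *finishes* if its tour is over. The other packets stay where they are.

**Payloads.** Packets are numbered $0,1,\dots$ in order of creation. Packet number $gH'+z$, with $0\le z<H'$, belongs to *group* $g$ and has *position* $z$. Define polynomials with coefficients in $\mathbb F_\pi^v$ by

$$f_{n,g}(z)=\sum_{a=0}^{H-1}y_n(gH+a)z^a,\qquad f_g=\sum_nf_{n,g},\qquad f_{-1}=0 .$$

A packet carries its number, its queue name, the pointer, and one vector. For the packet of group $g$ and position $z$, the rules are as follows.

- When the packet first visits sensor $n$, that sensor opens a register for it containing $f_{n,g}(z)$.
- From parent to child, the packet carries $f_{g-1}(z)$, which the child stores.
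- From child to parent, it carries the child's register, which the parent adds to its own.

When the packet finishes, the root knows $f_g(z)$, and every sensor has seen $f_{g-1}(z)$. A sensor interpolates $f_g$ as soon as it has $H$ of its values.

If $U$ packets are created during the epoch, the root sets

$$D=H\left(\lfloor U/H'\rfloor-1\right)^+ .$$

This number depends only on the link states during the epoch.

**Chaining the epochs.** Epoch $j=1,2,\dots$ uses $A=j$, $v=1$, and blocks of $w=j^2$ digits. Its prime $\pi$ is the least one that is at least $\max(NQ^w,H')$. The pointers are

$$\kappa_1=0,\qquad \kappa_{j+1}=\kappa_j+j^2D_j .$$

The value $y_n(a)$ is the integer formed by the base-$Q$ digits of $x_n(0)$ in positions $\kappa_j+aw+1,\dots,\kappa_j+(a+1)w$.

By Lemma 5 below, queue lengths, packet numbers, and pointers are at most $2Jj^7$. By Bertrand's postulate, a frame therefore needs $j^2+O(\log(j+1))$ symbols. We take $\ell_j=j^2+C_1j$ with a sufficiently large integer constant $C_1$.

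Let $\Sigma(k)=\sum_nQ^{-k}\lfloor Q^kx_n(0)\rfloor$, so that $\Sigma(0)=0$. Since $\pi\ge NQ^w$, the sum of the blocks in $\mathbb F_\pi$ equals their integer sum. The sensors use

$$\Sigma(\kappa_j+(a+1)w)=\Sigma(\kappa_j+aw)+Q^{-\kappa_j-(a+1)w}\sum_ny_n(a)\tag{2}$$

and keep every value that they compute. The state of a sensor is $\Sigma(k)/N$ for the largest $k$ available to it. This state is within $Q^{-k}$ of $r$.

### B. QCT Algorithm: Sample Path Bounds

The results of this subsection hold for every link sequence. Sums over $I$ in the next two lemmas run over the rounds of one epoch. The first lemma is proved in Appendix II.

**Lemma 5.** No queue ever holds more than $A^2$ packets, and

$$\sum_I\sigma(\boldsymbol\mu(I))-(2M+J)A^3\ \le\ U\ \le\ D_{\max}:=2JA^4 .$$

A failed link may trap a packet indefinitely. The code ensures that it does not matter *which* packets are trapped.

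**Lemma 6.** The root knows $f_{g-1}$ whenever it creates a packet of group $g$, so the algorithm is well defined. At the end of the epoch, every sensor knows $\sum_ny_n(a)$ for all $a<D$. With $C_0=5M+3J$,

$$D\ge\frac1\ell\sum_I\sigma(\mathbf c(I))-C_0A^3 .\tag{3}$$

*Proof.* By Lemma 5, at most $JA^2=H'-H$ packets are unfinished at any time, including just after step 1. So once all packets of a group have been created, at least $H$ of them have finished. Their positions are distinct in $\mathbb F_\pi$. This proves the first claim.

For the same reason, every sensor has seen $H$ values of $f_{g-1}$ for each $g<\lfloor U/H'\rfloor$. This proves the second claim.

Finally, $D\ge UH/H'-2H\ge(1-1/A)U-2JA^3$. Lemma 5 and $\sigma(\boldsymbol\mu)\le MA$ then give

$$D\ge\sum_I\sigma(\boldsymbol\mu(I))-(3M+3J)A^3 .$$

Since $\mu_e\ge c_e/\ell-2$, we have $\sigma(\boldsymbol\mu)\ge\sigma(\mathbf c)/\ell-2M$, and (3) follows. ∎

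The rounds of all epochs cut $[0,i)$ into deterministic intervals, the last one possibly truncated. Summing over these intervals, define

$$\Gamma(i)=\sum_I\sigma(\mathbf c(I)).$$

**Theorem 7 (QCT: Sample path bound).** There is a constant $C$ such that, for every link sequence, every $\mathbf x(0)\in[0,1)^N$, and every $i\ge1$,

$$\mathrm{err}(i)\le Q^{-\Gamma(i)+Ci^{6/7}} .$$

*Proof.* By Lemma 6, (2), and induction, every sensor knows $\Sigma(\kappa_j)$ when epoch $j$ begins. That epoch has length $j^4\ell_j=\Theta(j^6)$, and $j^2/\ell_j\ge1-C_1/j$. Multiplying (3) by $j^2$ gives

$$j^2D_j\ge\sum_{I\text{ in epoch }j}\sigma(\mathbf c(I))-O(j^5).\tag{4}$$

Let iteration $i$ lie in epoch $j$, so that $j=O(i^{1/7})$. This epoch contributes $O(j^6)$ to $\Gamma(i)$. Summing (4) over the earlier epochs gives $\kappa_j\ge\Gamma(i)-O(j^6)$. The claim follows from $\mathrm{err}(i)\le Q^{-\kappa_j}$. ∎

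### C. QCT Algorithm: Mean-Squared Error

The quantity $\Gamma(i)$ can be much smaller than the strength $\sigma(\mathbf c([0,i)))$ in Theorem 4. The next lemma shows that this difference does not affect the moment exponents.

**Lemma 8.** Let $\beta$ be the number of partitions. If $[0,i)$ is cut into $k$ deterministic intervals $I$, then

$$\mathbb E\left[Q^{-s\sum_I\sigma(\mathbf c(I))}\right]\le\beta^k\rho_s^i .$$

*Proof.* Bounding a maximum by a sum, we have

$$Q^{-s\sigma(\mathbf c(I))}\le\sum_P\ \prod_{t\in I}Q^{-s|E(t)\cap\partial P|/(|P|-1)} .\tag{5}$$

The right side has mean at most $\beta\rho_s^{|I|}$, and different intervals are independent. ∎

We can now state the main result.

**Theorem 9 (Optimal exponent of every moment).** Let the sets $E(i)$ be i.i.d., and let $s>0$ and $i\ge1$.

**1)** For every algorithm, including clairvoyant ones, and for $\mathbf x(0)$ uniform on $[0,1)^N$,

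$$\mathbb E[\mathrm{err}(i)^s]\ge\tfrac12(34N)^{-s}\rho_s^i .$$

**2)** For QCT and every $\mathbf x(0)\in[0,1)^N$,

$$\mathbb E[\mathrm{err}(i)^s]\le\rho_s^i\exp\left(O(i^{6/7})\right).$$

In particular, the optimal m.s.e. factor per iteration is $\rho_2$, both for uniform data and for worst-case data.

*Proof.* Averaging Theorem 4 over the links and the seed gives

$$\mathbb E[\mathrm{err}(i)^s]\ge\tfrac12(34N)^{-s}\,\mathbb E\left[Q^{-s\sigma(\mathbf c([0,i)))}\right].$$

Bound the strength from above by the partition that attains (1), and use independence in time. This proves item 1).

Item 2) follows from Theorem 7 and Lemma 8, because $[0,i)$ meets $O(i^{4/7})$ rounds. ∎

QCT depends neither on $s$ nor on the failure law. Knowledge of that law, knowledge of future failures, and randomization therefore do not improve the exponent. The two extremes of $s$ give the following.

**Corollary 10.** Let $p_e=\mathbb P[e\in E(0)]$ and $\rho_\infty=\max_P\mathbb P[E(0)\cap\partial P=\emptyset]$. For every $\epsilon>0$, QCT satisfies

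$$\limsup_i\mathrm{err}(i)^{1/i}\le Q^{-\sigma(\mathbf p)}\ \text{ a.s.},\qquad\limsup_i\mathbb P[\mathrm{err}(i)\ge\epsilon]^{1/i}\le\rho_\infty .$$

*Proof.* Let $R<\sigma(\mathbf p)$. Differentiating the terms of (1) at $s=0$ shows that $Q^{sR}\rho_s<1$ for small $s$. Markov's inequality and the Borel–Cantelli lemma give the first claim. For the second, apply Markov's inequality and let $s\to\infty$. ∎

The factor $\rho_\infty$ is the one found in [5] for linear consensus with real-valued messages. QCT matches it with one-bit messages.

### D. QCT Algorithm: Generalizations

The proofs for this subsection are in Appendix III.

**Theorem 11 (Markov failures and unknown range).**

**1)** Let $E(i)=E_{\zeta(i)}$, where $\zeta$ is a finite irreducible Markov chain, independent of the data, with transition matrix $\Theta$. Replace $\rho_s$ by the largest, over $P$, of the spectral radii of

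$$\Theta_P(\zeta,\zeta')=Q^{-s|E_\zeta\cap\partial P|/(|P|-1)}\,\Theta(\zeta,\zeta').$$

Then Theorem 9 holds, with constants that also depend on the chain.

**2)** A variant of QCT satisfies Theorem 7 and item 2) of Theorem 9 for every $\mathbf x(0)\in\mathbb R^N$, up to a constant factor depending on $\mathbf x(0)$. It needs no prior bound on the data.

Next we allow undetected errors. Say that the links have *flip probability* $\varepsilon$ if each delivered symbol is shifted modulo $Q$ by a noise term that is nonzero with probability $\varepsilon$. The noise terms are i.i.d. and independent of everything else. The endpoints still know whether a link is live.

**Theorem 12 (Flipped symbols).** Assume i.i.d. failures and data in $[0,1)^N$. Item 1) of Theorem 9 holds for every flip probability. For every $s>0$ and $\eta\in(0,1)$, there are $\varepsilon_0>0$ and a deterministic algorithm such that, for all $\varepsilon\le\varepsilon_0$,

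$$\limsup_i\Big(\sup_{\mathbf x(0)}\mathbb E[\mathrm{err}(i)^s]\Big)^{1/i}\le Q^{s\eta}\rho_s .$$

The optimal factor thus tends to $\rho_s$ as $\varepsilon\to0$.

Finally, suppose that sensor $n$ observes a process

$$\xi_n(i+1)=a\,\xi_n(i)+\omega_n(i),\qquad|a|>1,\quad\xi_n(0)\in[0,1),\quad|\omega_n(i)|\le1,$$

where $a$ is known. Define $\mathrm{err}(i)$ with $r$ replaced by the current average $\frac1N\sum_n\xi_n(i)$.

**Theorem 13 (Data-rate theorem for average tracking).** Assume i.i.d. failures and no flips. If $|a|^s\rho_s<1$, some algorithm keeps $\mathbb E[\mathrm{err}(i)^s]$ bounded, uniformly over $i$, the initial states, and the disturbances. If $|a|^s\rho_s>1$, no algorithm does.

## V. Network Design: Topology and Correlation

### A. Tradeoffs

**Proposition 14.** Let every link be live with probability $p\in(0,1)$.

**1)** *Topology.* Let the links fail independently, and put $g(u)=-\ln(1-p+pQ^{-su})$. Every graph with $dN/2$ links satisfies

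$$-\ln\rho_s\le\min\left\{d\,g(1),\ \frac{dN}2\,g\Big(\frac1{N-1}\Big)\right\}.\tag{6}$$

Every $d$-regular, $d$-edge-connected graph attains equality.

**2)** *Correlation.* For any joint law of the links,

$$Q^{-sp\sigma(\mathbf 1)}\le\rho_s\le1-p+pQ^{-s\sigma(\mathbf 1)} .$$

The upper bound is attained when all links fail together.

*Proof.* For item 1), independence gives $-\ln\rho_s=\min_P|\partial P|\,g(1/(|P|-1))$. Isolating a sensor of minimum degree, and then taking the partition into singletons, gives (6).

In a $d$-edge-connected graph, $|\partial P|\ge d|P|/2$. So it suffices to show that $g(u)(1+u)/u$ attains its minimum on $[u_0,1]$ at an endpoint, where $u_0=1/(N-1)$.

Let $t$ be the smaller endpoint value, and put $\varphi(u)=g(u)-tu/(1+u)$. Then $\varphi(0)=0$, $\varphi(u_0)\ge0$, and $\varphi(1)\ge0$. If $\varphi$ were negative somewhere in $(u_0,1)$, its derivative would be nonnegative, negative, and positive at three successive points. But

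$$(1+u)^2g'(u)=\frac{(1+u)^2\,ps\ln Q}{p+(1-p)Q^{su}}$$

is log-concave, so $\{u>0:\varphi'(u)\ge0\}$ is an interval. This is a contradiction.

For item 2), the variable $|E(0)\cap\partial P|$ lies in $[0,|\partial P|]$ and has mean $p|\partial P|$. The function of it in (1) is convex. Jensen's inequality gives the lower bound. The chord gives the upper bound, with equality when the variable takes only its extreme values. ∎

The bounds in [1] favor Ramanujan graphs. For the optimal long-run exponent under independent failures, item 1) shows that expansion is unnecessary: a ring lattice is already optimal for its number of links.

### B. Numerical Study

Consider three mutually linked sensors, with $Q=3$ and $s=2$, and let each link be live with probability $1/3$. The table evaluates the expectation in (1) under three laws with the same mean Laplacian.

| Failure law | Two parts | Three parts | $\rho_2$ |
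|---|---|---|---|
| All links fail together | $163/243$ | $55/81$ | $0.679$ |
| Independent links | $361/729$ | $343/729$ | $0.495$ |
| Exactly one live link | $11/27$ | $1/3$ | $0.407$ |

The mean graph alone would suggest $Q^{-2\sigma(\mathbf p)}=1/3$ in every case. The correlation changes both the optimal factor and the partition that determines it.

## VI. Conclusion

For symmetric link failures that are i.i.d. in time, formula (1) gives the optimal convergence factor of every moment of the consensus error. One causal deterministic algorithm attains it for all failure laws. This paper leaves three questions open: the exact exponent at a fixed positive flip probability, the exponent when the two directions of a link fail separately, and whether (1) can be attained with overhead polynomial in $N$.

## Appendix I: Proof of Lemma 3

Let $\mathcal G$ be the set of inputs on which all parties are correct, so $|\mathcal G|\ge K^k/2$. Let $X$ be uniform on $\mathcal G$, and put $S=\sum_aX_a$. Let $\Pi$ be the list of all symbols, and $\Pi_a$ the sublist sent or received by party $a$. Entropies $\mathbb H$ and logarithms are in base 2. We bound $\mathbb H(\Pi\mid S)$ from both sides.

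*Upper bound.* Each value of the sum arises from at most $K^{k-1}$ inputs, so $\mathbb H(S)\ge\log K-1$.

Suppose that party $a$ receives $m_a$ symbols. The pair $(X_a,\Pi_a)$ is determined by $X_a$ and these symbols, and it determines $S$. Hence

$$\mathbb H(\Pi_a\mid S)\le\mathbb H(X_a,\Pi_a)-\mathbb H(S)\le m_a\log Q+1 .$$

Expand $\mathbb H(\Pi_a\mid S)$ by the chain rule. Conditioning each term on all earlier symbols of $\Pi$ can only decrease it. Every symbol belongs to exactly two sublists, so we obtain Shearer's inequality $\sum_a\mathbb H(\Pi_a\mid S)\ge2\mathbb H(\Pi\mid S)$. Since $\sum_am_a=2m$,

$$\mathbb H(\Pi\mid S)\le m\log Q+k/2 .\tag{7}$$

*Lower bound.* Fix a value of $\Pi$. Let $\mathcal R_a$ be the set of inputs with which party $a$ sends the listed symbols when it receives the listed symbols. By induction on time, the inputs that produce this value of $\Pi$ form the box $\mathcal R=\prod_a\mathcal R_a$.

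On $\mathcal G\cap\mathcal R$, the sum is a function of any single coordinate. Each coordinate is therefore determined by the others, and $|\mathcal G\cap\mathcal R|\le|\mathcal R|/|\mathcal R_a|$ for all $a$. Multiplying over $a$ and rearranging gives, for each box that meets $\mathcal G$,

$$|\mathcal G\cap\mathcal R|\le\left(\frac{|\mathcal R|}{|\mathcal G\cap\mathcal R|}\right)^{k-1}.$$

The boxes are disjoint, and $\mathcal R$ has probability $|\mathcal G\cap\mathcal R|/|\mathcal G|$. By Jensen's inequality,

$$\mathbb H(X\mid\Pi)=\mathbb E\log|\mathcal G\cap\mathcal R|\le(k-1)\log\sum_{\mathcal R}\frac{|\mathcal R|}{|\mathcal G|}\le k-1 .$$

Thus $\mathbb H(\Pi)=\mathbb H(X)-\mathbb H(X\mid\Pi)\ge k\log K-k$. Since $\mathbb H(S)\le\log(kK)$,

$$\mathbb H(\Pi\mid S)\ge(k-1)\log K-k-\log k .\tag{8}$$

Combining (7) and (8) with $3k/2+\log k\le4(k-1)$ proves the lemma. ∎

## Appendix II: Proof of Lemma 5

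A queue that is served holds at least $A$ packets, so it does not run out during the round. A queue $(T,h+1)$ receives packets only if $Z_{T,h+1}\le Z_{T,h}-A$, and it then receives at most $A$. By induction, all lengths are at most $A^2$.

For each tree, the root creates $A^2$ packets in the first round and at most $A$ in each later round. Hence $U\le2JA^4$.

For the lower bound, fix a round, and let $u_{T,h}\in[0,A]$ be the number of packets that leave $(T,h)$. Define the potential

$$\Phi=\frac12\sum_T\sum_{h\ge1}Z_{T,h}^2,$$

and let $\Phi'$ be its value after the round. For $1\le h<2N-2$, the length $Z_{T,h}$ changes by $u_{T,h-1}-u_{T,h}$. Summing by parts, with $Z_{T,0}=A^2$ and $Z_{T,2N-2}=0$, gives

$$\Phi'-\Phi\le A^2\sum_Tu_{T,0}-\sum_{T,h}u_{T,h}(Z_{T,h}-Z_{T,h+1})+JA^2 .\tag{9}$$

Let $\psi_{nl}$ be the positive part of the maximum in step 3 for the direction $(n,l)$. We define it whether or not the header arrives. For $e=\{n,l\}$, put $\psi_e=\psi_{nl}+\psi_{ln}$.

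The direction $(n,l)$ contributes $\mu_e\psi_{nl}$ to the second sum in (9) if $\psi_{nl}\ge A$, and zero otherwise. In both cases it contributes at least $\mu_e\psi_{nl}-A^2$. That sum is therefore at least $\sum_e\mu_e\psi_e-2MA^2$.

Along the tour of any tree $T$, the differences telescope to $A^2$. The tour uses each direction of each link of $T$ once, so $\sum_{e\in T}\psi_e\ge A^2$. With the weights of Lemma 1 for $\boldsymbol\mu$,

$$\sum_e\mu_e\psi_e\ge\sum_T\lambda_T\sum_{e\in T}\psi_e\ge A^2\sigma(\boldsymbol\mu).$$

Substituting in (9) yields

$$\sum_Tu_{T,0}\ge\sigma(\boldsymbol\mu)-(2M+J)+\frac{\Phi'-\Phi}{A^2}.$$

Sum over the $A^3$ rounds. The potential starts at zero and is nonnegative, and the left sides add up to at most $U$. ∎

## Appendix III: Proofs of Results in Subsection IV-D

**Proof of Theorem 11.** For item 1), each $\Theta_P$ is irreducible and so has a positive Perron eigenvector. Given the chain up to the first iteration of $I$, the mean of the product in (5) is an entry of $\Theta_P^{|I|}\mathbf 1$. It therefore lies within constant factors of the spectral radius raised to the power $|I|$.

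Successive conditioning gives Lemma 8 with a larger $\beta$. Theorems 4 and 7 hold for each link sequence, so the proof of Theorem 9 applies.

For item 2), run QCT on the fractional parts of the data. In epoch $j$, let each header also list, with their owners' labels, all integer parts known to the sender that have magnitude at most $j$. This fits in a frame after increasing $C_1$. Each sensor adds the integer parts that it knows, divided by $N$, to its state.

Let $j_0=\max_n|\lfloor x_n(0)\rfloor|$. Call a completed round of an epoch $j\ge j_0$ *connected* if the links with $c_e\ge\ell_j$ connect $V$. In such a round, each integer part not yet known to all reaches a new sensor. After $N-1$ connected rounds, Theorem 7 therefore applies unchanged.

Before that time, $\mathrm{err}(i)\le j_0+1$. A completed round of an epoch $j\ge j_0$ that is not connected has strength at most $M\ell_j$. These rounds, the fewer than $N$ connected ones, and the truncated one contribute $O(i^{6/7})$ to $\Gamma(i)$. The epochs before $j_0$ contribute $O(j_0^7)$. So the bound of Theorem 7 again holds, with a larger $C$ and a factor depending on $j_0$. ∎

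**Proof of Theorem 12.** The lower bound persists because a receiver on a noiseless link can generate the noise from the seed.

For the upper bound, let $F(i)$ count the symbols altered before iteration $i$. We construct $\delta>0$ and an algorithm with states in $[0,1]$, whose rounds cut $[0,i)$ into $O(\sqrt i)$ intervals. With $\Gamma$ defined by these rounds, it will satisfy

$$F(i)\le\delta i\quad\Longrightarrow\quad\mathrm{err}(i)\le Q^{-\Gamma(i)+\eta i}\tag{10}$$

for all large $i$, uniformly over the data, links, and noise.

This suffices. At most $2Mi$ symbols are delivered, so a union bound gives $\mathbb P[F(i)>\delta i]\le(4^M\varepsilon^\delta)^i$. For small $\varepsilon$ this is at most $Q^{-sMi}\le\rho_s^i$. Lemma 8 and (10) then give the theorem.

*Parameters.* Put $\theta=\eta/(24M)$ and fix $A\ge8C_0/\eta$. Choose $w$ so large that $NQ^w\ge H'$ and $\log_Q(2N)\le\theta w$. Fix a prime $\pi\in[NQ^w,2NQ^w]$.

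We use the Gilbert–Varshamov bound [15]: at any fixed rate below one, codes of all large lengths exist with relative distance bounded away from zero. Over a field they can be taken linear and systematic.

*Outer code.* Each sensor reads its datum as a stream of $w$-digit blocks in $\mathbb F_\pi$. Let $k_m=\lceil(1+\theta)^m\rceil$ for $m\ge m_0$. After block $k_m$, it inserts $\lceil\theta^2k_m\rceil$ linear checks on the first $k_m$ blocks. These blocks and checks form code $m$. We choose it with distance greater than $2\gamma k_m$, for a fixed $\gamma\in(0,1)$.

Let $n_m$ be the stream position of the last check of code $m$. For $m_0$ large,

$$n_m\le(1+3\theta)k_m,\qquad k_m<k_{m+1}\le(1+2\theta)k_m .\tag{11}$$

All sensors use the same codes, so the sum of the streams encodes the sums of the blocks.

*Epochs.* Number the epochs from a large initial index. Epoch $j$ uses the fixed $A$ and $\pi$, with $v=j$. Its vectors are consecutive segments of the stream after position $\kappa$, and the pointer then advances by $jD_j$.

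A frame needs at most $(1+\theta)wj+O(\log j)$ symbols. We encode it into $\ell_j=\lfloor(1+3\theta)wj\rfloor$ symbols, with a code that corrects $\gamma'\ell_j$ errors for a fixed $\gamma'>0$.

At the end of each epoch, every sensor writes the sums that it has interpolated into a table indexed by stream position. We cap both $D_j$ and the number of vectors written at $D_{\max}$. A sensor that receives inconsistent frames sends encoded blanks until the epoch ends.

Call an epoch *clean* if all its complete frames are decoded correctly, and *dirty* otherwise. In a clean epoch the caps are inactive, Lemma 6 holds, and every entry written is correct. This is true whatever happened in earlier epochs, since the epoch depends on the past only through the root's pointer.

*Decoding.* A sensor takes the largest $m$ for which at most $\gamma k_m/2$ of the first $n_m$ table entries are empty. It decodes code $m$ to a nearest codeword, forms the corresponding truncated average, and clips it to $[0,1]$. If no $m$ qualifies, its state is zero.

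*Proof of (10).* Suppose that $F(i)\le\delta i$. We may assume $\Gamma(i)>\eta i$, since otherwise (10) is trivial. The completed dirty epochs satisfy $\sum\ell_j\le\delta i/\gamma'$, so they last at most $A^4\delta i/\gamma'$ iterations. The current epoch has length $O(\sqrt i)$.

Applying (3) to the clean epochs shows that the current pointer satisfies

$$w\kappa\ge\Gamma(i)-\left(3\theta M+\frac{C_0}A+\frac{MA^4\delta}{\gamma'}\right)i-O(\sqrt i)\ge\Gamma(i)-\frac{\eta i}2$$

for small $\delta$ and large $i$.

Let $m^*$ be the largest $m$ with $n_m\le\kappa$. By (11), $k_{m^*}\ge(1-5\theta)\kappa$. Using $\eta i<\Gamma(i)\le Mi$, we obtain

$$wk_{m^*}\ge\Gamma(i)-\eta i,\qquad wk_{m^*}\ge\eta i/4 .$$

Each table has at most $b=D_{\max}\delta i/\gamma'$ wrong entries, and at most $b$ empty entries up to position $\kappa$. Choose $\delta$ so small that $b\le\gamma\eta i/(8w)$, which is at most $\gamma k_{m^*}/2$.

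Every sensor then selects some $m\ge m^*$. Code $m$ has at most $\gamma k_m$ wrong or empty entries, so it is decoded correctly. The error is at most $Q^{-wk_{m^*}}$, which proves (10). ∎

**Proof of Theorem 13.** Take $\omega_n\equiv0$ and uniform initial states. Dividing the estimates by $a^i$ gives an algorithm for static consensus. By Theorem 9, the $s$-th moment of the tracking error is at least a constant times $(|a|^s\rho_s)^i$. This proves the second claim.

For the first claim, use identical epochs, each with the parameters of epoch $A$ of QCT. Thus $w=A^2$, and the epoch length is $\Lambda\ge A^6$. Epoch $j\ge1$ starts at iteration $j\Lambda$.

Sensor $n$ sets $\hat\xi_n(0)=0$ and

$$\hat\xi_n(j)=a^\Lambda\hat\xi_n(j-1)+z_n(j),\qquad z_n(j)=\left\lfloor\xi_n(j\Lambda)-a^\Lambda\hat\xi_n(j-1)\right\rfloor .$$

Then $|\xi_n(j\Lambda)-\hat\xi_n(j)|\le1$ and $|z_n(j)|\le C_a|a|^\Lambda$, where $C_a$ depends only on $a$. After adding a fixed offset, $z_n(j)$ fits in $\nu$ blocks of $w$ digits, with

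$$\Lambda\log_Q|a|\le w\nu\le\Lambda\log_Q|a|+O(A^2).$$

Each epoch sums the blocks produced so far. It pads them with zeros, whose sums are discarded, and the pointer stops at the last real block. The pointer counts blocks and is sent modulo $D_{\max}+1$. This determines it, because the initial segment of block sums known to any sensor exceeds the pointer by between $0$ and $D_{\max}$.

The backlog after epoch $j$ satisfies $b_0=0$ and $b_j=(b_{j-1}+\nu-D_j)^+$, where the $D_j$ are i.i.d. By (4) and Lemma 8,

$$\chi:=\mathbb E\left[Q^{sw(\nu-D_j)}\right]\le(|a|^s\rho_s)^\Lambda\exp\left(O(A^5)\right).$$

Fix $A$ so large that $\chi<1$. Then $\mathbb E[Q^{swb_j}]\le1+\chi\,\mathbb E[Q^{swb_{j-1}}]$, so these expectations are bounded.

During epoch $j+1$, each sensor knows $\sum_n\hat\xi_n(j')$ for some $j'\ge j-\lceil b_j/\nu\rceil$. It takes the latest such sum and multiplies it by $a^{i-j'\Lambda}/N$. Its error is at most

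$$C_a|a|^{i-j'\Lambda}\le C_a|a|^{3\Lambda}Q^{wb_j},$$

which has bounded $s$-th moment. ∎
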